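\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\df}{\widehat{\mathrm{df}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\convP}{\overset{P}{\rightarrow}}

\title{Uniform consistency of HEDE:\\ an elementary proof by randomizing the Lasso penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HEDE, a method of Song, Lin and Sur, estimates heritability from a convex combination of the debiased Lasso and the debiased ridge estimator. Their main theorem says that it is consistent uniformly over its three hyperparameters, for sub-Gaussian designs whose dimension is proportional to the sample size. We give a short proof of this theorem. The argument works directly with the given design, and uses no Gaussian comparison inequality, universality theorem or fixed point equation. Its external inputs are basic sub-Gaussian bounds, the Hanson--Wright inequality and the Berry--Esseen theorem. The main device is a vanishing random perturbation of the Lasso penalty, under which deleting any one column barely changes the active set. The proof covers every compact range of positive tuning parameters and every choice of Lasso minimizer. It also gives consistency under an estimated covariance matrix, with one of the original assumptions removed.
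\end{abstract}

\section{Introduction}

The heritability of a trait is the share of its variance that additive genetic effects explain. In a fixed effects linear model with standardized, independent covariates, estimating it amounts to estimating the squared norm of the coefficient vector. The difficulty is that, with about as many covariates as observations, the vector itself cannot in general be estimated consistently.

\citet{hede} address this problem with HEDE. The method averages the debiased Lasso and the debiased ridge estimator, takes the squared norm, and subtracts an estimate of the contribution of the estimation error. The averaging weight and both penalty levels are selected from the data. The guarantee that justifies this selection is their Theorem 4.1, which asserts consistency uniformly over all three hyperparameters.

The original proof first determines the joint limiting law of the two debiased estimators. For Gaussian designs, it combines the convex Gaussian min-max theorem \citep{cgmt}, a conditional version of that theorem \citep{cad}, uniform results on the Lasso and its sparsity \citep{mm}, and a smoothing of the $\ell_1$ penalty \citep{cmw}. These steps are then transferred to sub-Gaussian designs with the universality theory of \citet{hs}. We know of no other proof. Stein's formula gives direct proofs of related identities \citep{bz,bellec-oos}, but requires Gaussian covariates. The Lasso and ridge results of \citet{hs} concern one estimator at one tuning parameter. The recent non-Gaussian theory of \citet{zltl} assumes a Poincar\'e inequality and a Lipschitz loss, and leaves the limiting behavior of the support open.

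We show that the limiting law can be bypassed. Consistency of HEDE is a statement about three inner products, and each can be computed by leaving out one column of the design at a time. For the Lasso, this computation needs the active set to be stable, and stability is usually deduced from the limiting law. We obtain it from a union bound, after giving each coordinate its own slightly random penalty level. A deterministic comparison then removes the randomization. The same comparison gives uniformity in the tuning parameters and tolerates an estimated covariance matrix.

Several ingredients have earlier sources. Leaving out a predictor is the method of \citet{ek}, and \citet{jm} applied it to the Lasso by freezing a coordinate at its true value. The closest work is that of \citet{liu}, who bounds the error of a one-column update of the Lasso through projections onto nested sets of columns, and controls sign changes by anti-concentration. The last step of Lemma \ref{lem:response} is a version of that projection argument. \citet{auddy} study support stability when a row is left out. The random weights are used as in the isolation lemma of \citet{mvv}; a randomly weighted Lasso appears, for another purpose, in \citet{mb}. Lemma \ref{lem:lln} is a discrete counterpart of the second order Stein bounds cited above, proved with a covariance identity familiar from algorithmic stability \citep{bkz}. Lemma \ref{lem:compare} follows the local stability arguments of \citet{bm} and \citet{mm}. For Gaussian designs, \citet{bellec-df} relates bounded Lasso error to a support size bounded away from $n$, a link that reappears in Lemma \ref{lem:margin}. No result from these papers is assumed below.

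Sections \ref{sec:setup} and \ref{sec:method} recall the model and the estimator. Section \ref{sec:theory} states the results and outlines the proof, and Section \ref{sec:discussion} comments on its scope. Complete proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

We observe $y\in\R^n$ and $X\in\R^{n\times p}$ with
\[
y=X\beta+\epsilon ,
\]
where $\beta$ is deterministic and $n,p\to\infty$ with $p/n\to\delta\in(0,\infty)$. The entries of $X$ are independent and standardized, the noise has variance $\sigma^2$, and $\|\beta\|^2\to\sigma_\beta^2$. Here $\|\cdot\|$ is the Euclidean norm. The target is
\[
h^2=\frac{\sigma_\beta^2}{\sigma_\beta^2+\sigma^2},
\]
whose denominator is taken to be positive.

\section{Methodology of HEDE}\label{sec:method}

\subsection{Debiased estimators}

Let $\hat\beta_\rL$ be any minimizer of $\frac1{2n}\|y-Xb\|^2+\frac{\lambda_\rL}{\sqrt n}\|b\|_1$, and let $\hat\beta_\rR$ minimize $\frac1{2n}\|y-Xb\|^2+\frac{\lambda_\rR}2\|b\|^2$. Their degrees of freedom are
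\[
\df_\rL=\|\hat\beta_\rL\|_0,\qquad \df_\rR=\Tr\big[(X^\top X+n\lambda_\rR I)^{-1}X^\top X\big].
\]
For $k,m\in\{\rL,\rR\}$, the debiased estimators and the estimates of their error covariances are
\begin{equation}\label{eq:debiased}
\hat\beta_k^d=\hat\beta_k+\frac{X^\top(y-X\hat\beta_k)}{n-\df_k},\qquad
\hat\tau_{km}=\frac{\langle y-X\hat\beta_k,\;y-X\hat\beta_m\rangle}{(n-\df_k)(n-\df_m)}.
\end{equation}

\subsection{Ensembling and tuning}

For $\alpha_\rL\in[0,1]$ and $\alpha_\rR=1-\alpha_\rL$, put $\tilde\beta_C^d=\sum_k\alpha_k\hat\beta_k^d$ and $\tilde\tau_C^2=\sum_{k,m}\alpha_k\alpha_m\hat\tau_{km}$. With $\widehat{\mathrm{Var}}(y)$ the sample variance of the responses, define
\begin{equation}\label{eq:hede}
\hat h^2_{\alpha_\rL,\lambda_\rL,\lambda_\rR}
=\min\bigg\{1,\max\bigg\{0,\frac{\|\tilde\beta_C^d\|^2-p\,\tilde\tau_C^2}{\widehat{\mathrm{Var}}(y)}\bigg\}\bigg\}.
\end{equation}
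HEDE evaluates \eqref{eq:hede} at a point $(\hat\alpha_\rL,\hat\lambda_\rL,\hat\lambda_\rR)$ that minimizes $\tilde\tau_C^2$ among candidates in $[0,1]\times\Lambda^2$, where $\Lambda=[\lambda_{\min},\lambda_{\max}]$.

\section{Theoretical Properties}\label{sec:theory}

The hypotheses are Assumptions 1 and 2 of \citet{hede}.

\begin{assumption}\label{as:1}
The variables $X_{ij}$ and $\epsilon_i$ are mutually independent and centered, and their sub-Gaussian norms are at most a constant $K$. They need not be identically distributed. Moreover $\E X_{ij}^2=1$, $\E\epsilon_i^2=\sigma^2\ge0$, and $\|\beta\|^2\to\sigma_\beta^2\in[0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:2}
The range $\Lambda$ is fixed, with $0<\lambda_{\min}\le\lambda_{\max}<\infty$. For each $\gamma<1$ there is $\kappa(\gamma)>0$ such that, with probability tending to one, $\|Xv\|\ge\kappa(\gamma)\sqrt n\,\|v\|$ for all $v$ with $\|v\|_0\le\gamma n$.
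\end{assumption}

The Lasso can have several minimizers when the design is discrete. Every supremum over $\lambda_\rL$ below also runs over all of them.

\begin{thm}[Theorem 4.1 of \citealp{hede}]\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2},
\begin{itemize}
\item[(i)] $\sup_{\lambda_\rL,\lambda_\rR\in\Lambda,\ \alpha_\rL\in[0,1]}\big|\hat h^2_{\alpha_\rL,\lambda_\rL,\lambda_\rR}-h^2\big|\convP0$;
\item[(ii)] $\hat h^2_{\hat\alpha_\rL,\hat\lambda_\rL,\hat\lambda_\rR}\convP h^2$.
\end{itemize}
\end{thm}

The numerator in \eqref{eq:hede} is a convex combination of the quantities $\langle\hat\beta_k^d,\hat\beta_m^d\rangle-p\hat\tau_{km}$. The theorem therefore reduces to the case $X'=X$ of the next result.

\begin{prop}\label{prop:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Let $X'$ be a random matrix, possibly dependent on $(X,y)$, with $\|X'-X\|_\op=o_P(\sqrt n)$. If the quantities in \eqref{eq:debiased} are computed from $(y,X')$, then for $k,m\in\{\rL,\rR\}$,
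\[
\sup_{\lambda_\rL,\lambda_\rR\in\Lambda}\Big|\langle\hat\beta_k^d,\hat\beta_m^d\rangle-p\,\hat\tau_{km}-\|\beta\|^2\Big|\convP0 .
\]
\end{prop}

Here is an outline of the proof, which occupies Appendices \ref{app:notation}--\ref{app:lemmas}. Let $a_j$ be the $j$th column of $X/\sqrt n$. Let $r^j$ be the residual of the fit whose $j$th coefficient is frozen at its true value, so that $r^j$ is independent of $a_j$. For the ridge and for the randomly weighted Lasso, we show that
\[
(1-\df/n)\,\sqrt n\,(\hat\beta_j^d-\beta_j)\approx a_j^\top r^j
\]
in mean square over $j$ (Lemma \ref{lem:response}). A variance computation gives a law of large numbers for the variables $a_j^\top r^j$ (Lemma \ref{lem:lln}). These two facts evaluate the inner products. With the Berry--Esseen theorem, they also show that few Lasso coordinates are close to entering or leaving the active set, and that $1-\df/n$ stays away from zero (Lemma \ref{lem:margin}). It follows that every ordinary Lasso fit with a nearby penalty and a nearby design is close to the weighted fit, in support size as well as in norm (Lemma \ref{lem:compare}). A finite net of $\Lambda^2$ finishes the proof.

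Allowing $X'\ne X$ gives the result for correlated designs at no further cost. The following is Theorem 4.4 of \citet{hede}, without their Assumption 3 on the perturbed Lasso.

\begin{cor}\label{cor:cov}
Let $X=Z\Sigma^{1/2}$, where $\Sigma$ is deterministic with eigenvalues in a fixed compact subset of $(0,\infty)$. Suppose that Assumptions \ref{as:1} and \ref{as:2} hold with $(Z,\Sigma^{1/2}\beta)$ in place of $(X,\beta)$, so that $\sigma_\beta^2=\lim\beta^\top\Sigma\beta$. If $\hat\Sigma$ is symmetric and $\|\hat\Sigma-\Sigma\|_\op\convP0$, then both conclusions of Theorem \ref{thm:main} hold for the estimator computed from $(y,X\hat\Sigma^{-1/2})$.
\end{cor}

Theorem \ref{thm:main} and Corollary \ref{cor:cov} are deduced from Proposition \ref{prop:main} in Appendix \ref{app:main}.

\section{Discussion}\label{sec:discussion}

The proof is short because it never identifies a deterministic limit for $\df_k$ or $\hat\tau_{km}$. Both remain random throughout. Treating two estimators together costs nothing extra, since both leave-out residuals are independent of the same column. The argument needs no bound on individual coefficients and permits $\sigma=0$. It also permits any $\lambda_{\min}>0$, whereas \citet[Appendix A.1]{hede} ask for a lower bound that depends on the model parameters.

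The original route has a by-product that ours does not: a Gaussian approximation for arbitrary Lipschitz functions of the two debiased estimators \citep[Theorem 4.3]{hede}. We neither use nor reprove that statement.

\appendix

\section{Proof Notations and Basic Bounds}\label{app:notation}

We write ``w.h.p.'' for ``with probability tending to one'', and take $n$ large. Constants $c,C>0$ may change between lines. They depend only on $\delta,K,\sigma_\beta,\Lambda$ and the function $\kappa$. The classical inequalities we use are stated in Lemma \ref{lem:classical}.

\subsection{Rescaling and reference fits}

Let $A=X/\sqrt n$ have columns $a_1,\dots,a_p$, and let $\theta=\sqrt n\beta$. Then $y=A\theta+\epsilon$ and $\|\theta\|^2+\|\theta\|_1\le Cn$. The vector $b=\sqrt n\hat\beta_k$ minimizes
\begin{equation}\label{eq:obj}
\tfrac12\|y-Ab\|^2+\sum_{j}\rho_j(b_j),
\end{equation}
with $\rho_j(t)=\lambda_\rL|t|$ or $\rho_j(t)=\lambda_\rR t^2/2$. To a fit $b$ we attach
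\[
r=y-Ab,\qquad \zeta=1-\df/n,\qquad z=\zeta b+A^\top r,\qquad u=b-\theta .
\]
A subscript $\rL$ or $\rR$ is added when needed. Since $\hat\beta^d=z/(\zeta\sqrt n)$, the quantity $\langle\hat\beta_k^d,\hat\beta_m^d\rangle-p\hat\tau_{km}$ equals
\begin{equation}\label{eq:Q}
Q_{km}=\frac{\langle z_k,z_m\rangle-(p/n)\langle r_k,r_m\rangle}{n\,\zeta_k\zeta_m}.
\end{equation}
The ridge fit is explicit. With $G=(I+AA^\top/\lambda_\rR)^{-1}$,
\begin{equation}\label{eq:ridge}
r_\rR=Gy,\qquad b_\rR=A^\top r_\rR/\lambda_\rR,\qquad \zeta_\rR=\Tr G/n\in\big[(1+\|A\|_\op^2/\lambda_\rR)^{-1},\,1\big].
\end{equation}

Now fix $(\lambda_\rL,\lambda_\rR)\in\Lambda^2$. Independently of everything else, draw
\[
w_1,\dots,w_p\quad\text{i.i.d. uniform on }[\lambda_\rL,\ \lambda_\rL+1/\log n].
\]
The two \emph{reference fits} are the ridge fit at $\lambda_\rR$ and the weighted Lasso, which has $\rho_j(t)=w_j|t|$ and $\df=\|b\|_0$. From here on, $b,r,\zeta,z,u,Q$ refer to the reference fits. The unweighted fits that HEDE uses will carry primes.

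\subsection{Leaving out columns}

For $J\subset[p]=\{1,\dots,p\}$, let $y^J=y-\sum_{j\in J}\theta_ja_j$. Let $b^J$ minimize \eqref{eq:obj} with $y^J$ in place of $y$, subject to $b_j=0$ for $j\in J$. The residual $r^J=y^J-Ab^J$ is unique, by strict convexity of the squared norm. It does not depend on the columns in $J$. The optimality conditions are
\begin{equation}\label{eq:kkt}
a_l^\top r^J\in\partial\rho_l(b_l^J),\qquad l\notin J .
\end{equation}
We abbreviate the superscripts $\{j\}$ and $\{j,l\}$ to $j$ and $jl$, and set
\[
\xi_j=a_j^\top r^j,\qquad d_j=r^j-r,\qquad M=1+\|A\|_\op+\|\epsilon\|/\sqrt n .
\]
The symbol $\E_j$ denotes integration over $a_j$ alone.

\begin{lemma}\label{lem:basic}
The following hold almost surely, for all $J$ and all $j\neq l$.
\begin{itemize}
\item[(a)] The weighted Lasso fit $b^J$ is unique, and the columns in its support are linearly independent. In particular $\zeta_\rL\in[0,1]$.
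\item[(b)] For both fits, $\|r^J\|^2\le\langle r^J,y^J\rangle$, $\ \|r^J\|\le\|y^J\|\le CM\sqrt n$, and $\|b^J\|_1\le CM^2n$.
\item[(c)] For both fits, $\|d_j\|^2\le u_j\,a_j^\top d_j$, $\ \|d_j\|\le M|u_j|$, and $\|r^{jl}-r^j\|\le M|b_l^j-\theta_l|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on $A$. For each linearly dependent set $V$ of columns, fix a nontrivial relation $\sum_{l\in V}c_la_l=0$. If $|a_l^\top r^J|=w_l$ for all $l\in V$, then $\sum_{l\in V}\pm c_lw_l=0$ for some signs, which has probability zero. So the columns with $|a_l^\top r^J|=w_l$ are linearly independent. By \eqref{eq:kkt} every minimizer is supported on these columns, and is therefore determined by $r^J$.

(b) By \eqref{eq:kkt} and convexity, $b_l^J\,a_l^\top r^J\ge\rho_l(b_l^J)$. Summing gives $\|r^J\|^2+\sum_l\rho_l(b_l^J)\le\langle r^J,y^J\rangle$. Hence $\|r^J\|\le\|y^J\|\le\|A\|_\op\|\theta\|+\|\epsilon\|$ and $\sum_l\rho_l(b_l^J)\le\|y^J\|^2$. Now use $|t|\le C(1+\rho_l(t))$.

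(c) By definition,
\begin{equation}\label{eq:d}
d_j=u_ja_j+\sum_{l\ne j}(b_l-b_l^j)\,a_l .
\end{equation}
Subdifferentials are monotone, so \eqref{eq:kkt} gives $(b_l-b_l^j)\,a_l^\top d_j\le0$ for $l\ne j$. Taking the inner product of \eqref{eq:d} with $d_j$ proves the first inequality, and Cauchy--Schwarz gives the second. The third is the second, applied to the model without column $j$.
\end{proof}

\begin{lemma}\label{lem:whp}
W.h.p., $M\le C$, $\ \max_j(|\xi_{\rL,j}|+\|y^j\|_\infty)\le\log n$, and
\begin{equation}\label{eq:norm}
\|v\|\le C\|Av\|+C\|v\|_1/\sqrt n\qquad\text{for all }v\in\R^p .
\end{equation}
Consequently, w.h.p., $\|b\|,\|u\|,\|r\|,\|z\|\le C\sqrt n$ for both fits, and the weighted Lasso satisfies
\begin{equation}\label{eq:dsmall}
\max_j\|d_j\|^2\le C\sqrt n\log n .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $M$ is Lemma \ref{lem:classical}(b). By Lemma \ref{lem:classical}(a), each $y_i^j$ has sub-Gaussian norm at most $C$. So does $\xi_j$, conditionally on $r^j$, whenever $\|r^j\|\le C\sqrt n$. A union bound gives the second claim.

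For \eqref{eq:norm}, let $\bar v$ keep the $\lfloor n/2\rfloor$ entries of $v$ that are largest in absolute value (all entries if $p\le n/2$). Then $\|v-\bar v\|^2\le\|v-\bar v\|_\infty\|v\|_1\le\|v\|_1^2/\lfloor n/2\rfloor$. Assumption \ref{as:2} gives $\kappa(1/2)\|\bar v\|\le\|Av\|+M\|v-\bar v\|$, and \eqref{eq:norm} follows.

The norm bounds follow from \eqref{eq:norm} and Lemma \ref{lem:basic}(b), since $Ab=y-r$. Finally, Lemma \ref{lem:basic}(c) and \eqref{eq:kkt} give $\|d_j\|^2\le|u_j|(|\xi_j|+w_j)$ for the Lasso.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}\label{app:prop}

We state four lemmas about the reference fits, and prove them in Appendix \ref{app:lemmas}.

\begin{lemma}[Leave-one-out formula]\label{lem:response}
For both fits, $\|z-\zeta\theta-\xi\|=o_P(\sqrt n)$.
\end{lemma}

\begin{lemma}[Law of large numbers]\label{lem:lln}
Fix $\phi:\R^3\to\R$ with $|\phi(x)-\phi(x')|\le C_\phi(1+\|x\|+\|x'\|)\|x-x'\|$. Then
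\[
\frac1n\sum_{j=1}^p\Big[\phi(\theta_j,\xi_{\rL,j},\xi_{\rR,j})-\E_j\phi(\theta_j,\xi_{\rL,j},\xi_{\rR,j})\Big]\convP0 .
\]
\end{lemma}

\begin{lemma}[Few coordinates near the threshold]\label{lem:margin}
Let $B_\eta=\{j:\ ||z_{\rL,j}|-w_j|\le\eta\}$. For each fixed $\eta\in(0,\lambda_{\min}/2]$, w.h.p.\ $|B_\eta|\le C\sqrt\eta\,n$. Moreover, w.h.p.\ $\zeta_\rL,\zeta_\rR\ge c_0$ for a constant $c_0>0$.
\end{lemma}

\begin{lemma}[Comparison]\label{lem:compare}
There is a constant $\Delta_0>0$ such that, for each fixed $\Delta\in(0,\Delta_0]$ and $k\in\{\rL,\rR\}$, the following holds w.h.p. For all $A'$ with $\|A'-A\|_\op\le\Delta$ and all $\lambda'\in\Lambda$ with $|\lambda'-\lambda_k|\le\Delta$, every unweighted fit $b'_k$ computed from $(y,A',\lambda')$ satisfies
\[
\frac{\|b_k'-b_k\|+\|r_k'-r_k\|}{\sqrt n}+|\zeta_k'-\zeta_k|\le C\Delta^{1/5}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:main}]
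We have $\E_j\xi_{k,j}=0$ and $\E_j[\xi_{k,j}\xi_{m,j}]=\langle r_k^j,r_m^j\rangle/n$. Lemma \ref{lem:lln}, applied to products of two coordinates, gives $\langle\theta,\xi_k\rangle=o_P(n)$ and
\[
\langle\xi_k,\xi_m\rangle=\frac1n\sum_j\langle r_k^j,r_m^j\rangle+o_P(n)=\frac pn\langle r_k,r_m\rangle+o_P(n).
\]
The last step holds because, by Lemma \ref{lem:basic}, all residuals have norm at most $CM\sqrt n$, and $\sum_j\|d_j\|\le M\|u\|_1=O_P(n)$. Lemma \ref{lem:response} now yields
\[
\langle z_k,z_m\rangle=\zeta_k\zeta_m\|\theta\|^2+\frac pn\langle r_k,r_m\rangle+o_P(n).
\]
As $\zeta_k,\zeta_m\ge c_0$ w.h.p., this says that $Q_{km}=\|\beta\|^2+o_P(1)$.

Fix a small $\Delta$, and let $A'=X'/\sqrt n$. W.h.p.\ $\|A'-A\|_\op\le\Delta$. By Lemmas \ref{lem:whp} and \ref{lem:compare}, w.h.p.\ all fits from $(y,A')$ with tuning parameters within $\Delta$ of $\lambda_\rL,\lambda_\rR$ satisfy $\zeta_k'\ge c_0/2$ and $\|z_k'-z_k\|\le C\Delta^{1/5}\sqrt n$. Hence, by \eqref{eq:Q}, w.h.p.\ they all satisfy
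\[
\big|Q'_{km}-\|\beta\|^2\big|\le C\Delta^{1/5}.
\]
Let $(\lambda_\rL,\lambda_\rR)$ run over a finite $\Delta$-net of $\Lambda^2$. The bound then holds w.h.p.\ on all of $\Lambda^2$. Since $C$ does not depend on $\Delta$, the proposition follows.
\end{proof}

\section{Proof of supporting lemmas for Section \ref{app:prop}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:response}}

The $j$th entry of $z-\zeta\theta-\xi$ is $\zeta u_j-a_j^\top d_j$, and $\|u\|=O_P(\sqrt n)$. It suffices to show that
\begin{equation}\label{eq:response}
a_j^\top d_j=(\zeta+o_P(1))\,u_j .
\end{equation}
In this proof every $o_P(1)$ is uniform in $j$.

\paragraph{Ridge.} By \eqref{eq:kkt}, $b_l-b_l^j=-a_l^\top d_j/\lambda_\rR$ for $l\ne j$. So \eqref{eq:d} gives $d_j=u_jG_ja_j$, where $G_j=(I+\sum_{l\ne j}a_la_l^\top/\lambda_\rR)^{-1}$ does not depend on $a_j$. Lemma \ref{lem:classical}(c) and a union bound give $a_j^\top G_ja_j=\Tr G_j/n+o_P(1)$. The matrix $G_j-G$ has rank and norm at most one, so $|\Tr G_j/n-\zeta|\le1/n$. This proves \eqref{eq:response}.

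\paragraph{Lasso, step 1: few coordinates are barely inactive.} Put $\nu=n^{-1/8}$ and $s=\lceil n^{9/10}\rceil$. For $|J|\le1$, let
\[
N^J=\{l\notin J:\ b_l^J=0,\ |a_l^\top r^J|\ge w_l-\nu\}.
\]
Fix $V\subset[p]\setminus J$ with $|V|=s$. Add the constraints $b_l=0$, $l\in V$, to the problem defining $b^J$, keeping the response $y^J$. The resulting residual $\bar r$ does not depend on $(w_l)_{l\in V}$. If $V\subset N^J$, then $b^J$ meets the added constraints. In that case $r^J=\bar r$, and
\[
|a_l^\top\bar r|\le w_l\le|a_l^\top\bar r|+\nu\qquad\text{for all }l\in V .
\]
Given the data and the other weights, this has probability at most $(\nu\log n)^s$. Therefore
\[
\PP(|N^J|\ge s)\le\binom ps(\nu\log n)^s\le\Big(\frac{ep\,\nu\log n}{s}\Big)^s\le2^{-s},
\]
and w.h.p.\ $|N^J|<s$ for all $p+1$ choices of $J$.

\paragraph{Step 2: few signs change.} Let $S$ and $S^j$ be the supports of $b$ and $b^j$. For a given $j$, put
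\[
T=\{l\ne j:\ b_lb_l^j>0\},\qquad U=(S\cup S^j)\setminus\{j\}.
\]
Both $S^j$ and $S\setminus\{j\}$ lie between $T$ and $U$. Suppose $l\in U\setminus T$ and $l\notin N^\emptyset\cup N^j$. Then $b_l$ and $b_l^j$ have opposite signs, or exactly one of them vanishes. In both cases \eqref{eq:kkt} gives $|a_l^\top d_j|\ge\nu$. By step 1 and \eqref{eq:dsmall}, w.h.p., for every $j$,
\begin{equation}\label{eq:signs}
|U\setminus T|\le2s+\|A^\top d_j\|^2/\nu^2\le2s+Cn^{3/4}\log n\le3s .
\end{equation}

\paragraph{Step 3: projections.} Let $P_V$ be the orthogonal projection onto the span of $(a_l)_{l\in V}$. Consider the sets $V\subset[p]\setminus\{j\}$ that differ from $S^j$ in at most $3s$ elements. There are at most $(p+1)^{3s}=e^{o(n)}$ of them, and neither this family nor its projections depend on $a_j$. By Lemma \ref{lem:basic}(a), each satisfies $|\Tr P_V-|S^j||\le3s$. Lemma \ref{lem:classical}(c), with a union bound over $j$ and $V$, gives $\|a_j\|^2=1+o_P(1)$ and $a_j^\top P_Va_j=|S^j|/n+o_P(1)$, uniformly in $V$. On the event \eqref{eq:signs}, the family contains $T$ and $U$, and $||S^j|-|S||\le3s+1$. Since $\zeta=1-|S|/n$ and $P_U-P_T$ is a projection,
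\begin{equation}\label{eq:proj}
a_j^\top(I-P_U)a_j=\zeta+o_P(1),\qquad \|(P_U-P_T)a_j\|^2=a_j^\top P_Ua_j-a_j^\top P_Ta_j=o_P(1).
\end{equation}
By \eqref{eq:kkt}, $P_Td_j=0$. By \eqref{eq:d}, $(I-P_U)d_j=u_j(I-P_U)a_j$. Hence
\[
a_j^\top d_j=u_j\,a_j^\top(I-P_U)a_j+a_j^\top(P_U-P_T)d_j .
\]
Together with \eqref{eq:proj} and $\|d_j\|\le M|u_j|$, this proves \eqref{eq:response}. \qed

\subsection{Proof of Lemma \ref{lem:lln}}

Constants in this proof may depend on $C_\phi$. For an $n\times2$ matrix $W$ that does not depend on $a_j$, let $F_j(W)=\phi(\theta_j,a_j^\top W)-\E_j\phi(\theta_j,a_j^\top W)$. Lemma \ref{lem:classical}(a) gives $\E_j\|a_j^\top W\|^4\le C\|W\|_F^4/n^2$. So, by Cauchy--Schwarz,
\begin{equation}\label{eq:F}
\E_j\big[(F_j(W)-F_j(W'))^2\big]\le C\Big(1+\theta_j^2+\frac{\|W\|_F^2+\|W'\|_F^2}n\Big)\frac{\|W-W'\|_F^2}n .
\end{equation}
Let $W^J$ have columns $r_\rL^J,r_\rR^J$. Put $D_j=F_j(W^j)$ and $D_j^l=F_j(W^{jl})$ for $l\neq j$. We must show that $\sum_jD_j=o_P(n)$.

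We have $\E_jD_j=\E_jD_j^l=0$, and $D_l^j$ does not depend on $a_j$. Thus $\E[D_jD_l^j]=\E[D_j^lD_l^j]=0$, and by symmetry $\E[D_j^lD_l]=0$. It follows that $\E[D_jD_l]=\E[(D_j-D_j^l)(D_l-D_l^j)]$, whence
\begin{equation}\label{eq:var}
\E\Big(\sum_jD_j\Big)^2\le\sum_j\Big(\E D_j^2+\sum_{l\ne j}\E(D_j-D_j^l)^2\Big).
\end{equation}
For both fits, Lemma \ref{lem:basic}(b,c) gives
\[
\sum_{l\ne j}\|r^{jl}-r^j\|^2\le CM\sqrt n\cdot M\|b^j-\theta\|_1\le CM^4n^{3/2}.
\]
Apply \eqref{eq:F} with $W=W^j$ and $W'=0$ or $W'=W^{jl}$, noting that $F_j(0)=0$. The $j$th term in \eqref{eq:var} is then at most $C(1+\theta_j^2)\sqrt n\,\E M^6$. By Lemma \ref{lem:classical}(b), the total is $O(n^{3/2})=o(n^2)$. \qed

\subsection{Proof of Lemma \ref{lem:margin}}

The bound on $\zeta_\rR$ follows from \eqref{eq:ridge}. The rest concerns the Lasso, and we work on the event of Lemma \ref{lem:whp}. By \eqref{eq:kkt} and $\zeta\ge0$,
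\begin{equation}\label{eq:margin}
\big||z_j|-w_j\big|=\begin{cases}\zeta|b_j|,& j\in S,\\ w_j-|a_j^\top r|,& j\notin S.\end{cases}
\end{equation}
Every $j\in B_\eta$ has $|a_j^\top r|\ge\lambda_{\min}/2$, so $|B_\eta|\le C\|r\|^2$. This settles the first claim on the event $\|r\|^2\le\sqrt\eta\,n$.

To treat the complementary event, let $\psi:\R\to[0,1]$ be a Lipschitz function that equals $1$ within distance $2\eta$ of $\{\pm\lambda_\rL\}$ and vanishes beyond distance $3\eta$. The random function
\[
t\mapsto\frac1n\sum_j\big[\psi(t\theta_j+\xi_j)-\E_j\psi(t\theta_j+\xi_j)\big]
\]
tends to zero in probability at each $t$, by Lemma \ref{lem:lln}. Its Lipschitz constant is bounded in $n$ because $\|\theta\|_1\le Cn$, so the convergence is uniform on $[0,1]$. Using $|w_j-\lambda_\rL|\le\eta$, Lemma \ref{lem:response} and $\zeta\in[0,1]$, we obtain
\begin{equation}\label{eq:count}
|B_\eta|\le\sum_j\psi(z_j)=\sum_j\psi(\zeta\theta_j+\xi_j)+o_P(n)\le\sup_{t\in[0,1]}\sum_j\E_j\psi(t\theta_j+\xi_j)+o_P(n).
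\end{equation}
Suppose now that $\|r\|^2>\sqrt\eta\,n$. By \eqref{eq:dsmall}, $\|r^j\|^2\ge\sqrt\eta\,n/2$ for every $j$. Fix $j$, and let $I=\{i:|r_i^j|\le2|y_i^j|\}$, a set that does not depend on $a_j$. Lemma \ref{lem:basic}(b) gives
\[
\|r^j\|^2\le\langle r^j,y^j\rangle\le\|r_I^j\|\,\|y^j\|+\tfrac12\|r^j\|^2 .
\]
Thus $\|r_I^j\|\ge c\sqrt{\eta n}$, while $\|r_I^j\|_\infty\le2\log n$. By Lemma \ref{lem:classical}(d), for every $t$,
\[
\E_j\psi(t\theta_j+\xi_j)\le C\,\frac{\eta\sqrt n+\log n}{\sqrt{\eta n}}\le C\sqrt\eta .
\]
With \eqref{eq:count}, this proves the first claim.

Choose a constant $\eta_0$ so that w.h.p.\ $|B_{\eta_0}|\le n/4$. If $\zeta\le1/2$, then $|S\setminus B_{\eta_0}|\ge n/4$, and \eqref{eq:margin} gives $\zeta\|b\|_1\ge\eta_0n/4$. Since $\|b\|_1\le Cn$, we conclude that $\zeta\ge c_0$ w.h.p. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

Put $\eta=\Delta^{2/5}$. We work on the events of Lemmas \ref{lem:whp} and \ref{lem:margin}, and on that of Assumption \ref{as:2} with $\gamma=1-c_0/2$. None of these involves $A'$ or $\lambda'$, and the rest of the argument is deterministic. The constant $\Delta_0$ is decreased whenever necessary.

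\paragraph{Ridge.} Let $G'=(I+A'A'^\top/\lambda')^{-1}$. Since $G$ and $G'$ have norm at most one,
\[
\|G'-G\|_\op\le\|A'A'^\top/\lambda'-AA^\top/\lambda_\rR\|_\op\le C\Delta .
\]
The claim follows from \eqref{eq:ridge}.

\paragraph{Lasso residuals.} Comparing the objective at $b'$ with its value at $0$ gives $\|r'\|\le\|y\|$ and $\|b'\|_1\le Cn$. Then $\|Ab'\|\le2\|y\|+\Delta\|b'\|$, so \eqref{eq:norm} gives $\|b'\|\le C\sqrt n$. Let $v=A^\top r$ and $v'=A'^\top r'$. We have
\begin{equation}\label{eq:approx}
\|(r'-r)-A(b-b')\|\le C\Delta\sqrt n,\qquad\|(v'-v)-A^\top(r'-r)\|\le C\Delta\sqrt n .
\end{equation}
By optimality, $v_j=w_jg_j$ and $v_j'=\lambda'g_j'$, where $g_j$ and $g_j'$ are subgradients of $|\cdot|$ at $b_j$ and $b_j'$. Now $(b_j-b_j')(g_j'-g_j)\le0$ and $|w_j-\lambda'|\le2\Delta$. Hence, by \eqref{eq:approx},
\[
\|r'-r\|^2\le\langle b-b',v'-v\rangle+C\Delta n\le2\Delta\|b-b'\|_1+C\Delta n\le C\Delta n .
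\]
By \eqref{eq:approx} again, $\|v'-v\|^2$ and $\|A(b-b')\|^2$ are also at most $C\Delta n$.

\paragraph{Lasso supports and coefficients.} Let $S'$ be the support of $b'$. If $j\in S'\setminus(S\cup B_\eta)$, then $|v_j'|=\lambda'\ge w_j-2\Delta$, while $|v_j|<w_j-\eta$ by \eqref{eq:margin}. So $|v_j'-v_j|\ge\eta/2$, and
\[
|S'\setminus S|\le|B_\eta|+4\|v'-v\|^2/\eta^2\le C(\sqrt\eta+\Delta/\eta^2)\,n\le C\Delta^{1/5}n .
\]
As $|S|\le(1-c_0)n$, the vector $b-b'$ has at most $(1-c_0/2)n$ nonzero entries. Assumption \ref{as:2} gives
\[
\|b-b'\|^2\le C\|A(b-b')\|^2\le C\Delta n .
\]
If $j\in S\setminus(S'\cup B_\eta)$, then $|b_j-b_j'|=|b_j|\ge\zeta|b_j|>\eta$ by \eqref{eq:margin}. Therefore
\[
|S\setminus S'|\le|B_\eta|+\|b-b'\|^2/\eta^2\le C\Delta^{1/5}n .
\]
The two support bounds give $|\zeta'-\zeta|\le C\Delta^{1/5}$. \qed

\section{Proof of main results}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
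The numbers $\alpha_k\alpha_m$ are nonnegative and sum to one, and
\[
\|\tilde\beta_C^d\|^2-p\,\tilde\tau_C^2=\sum_{k,m}\alpha_k\alpha_m\big(\langle\hat\beta_k^d,\hat\beta_m^d\rangle-p\,\hat\tau_{km}\big).
\]
By Proposition \ref{prop:main}, this tends to $\sigma_\beta^2$ in probability, uniformly over $[0,1]\times\Lambda^2$. The $y_i$ are independent and centered, with variance $\|\beta\|^2+\sigma^2$ and bounded fourth moments. Chebyshev's inequality gives $\widehat{\mathrm{Var}}(y)\convP\sigma_\beta^2+\sigma^2>0$. Clipping to $[0,1]$ cannot increase the distance to $h^2$. This proves (i), and (ii) is a special case.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cov}]
W.h.p.\ the spectra of $\Sigma$ and $\hat\Sigma$ lie in a fixed compact interval of $(0,\infty)$. Approximating $x^{-1/2}$ there by polynomials shows that $\|\hat\Sigma^{-1/2}-\Sigma^{-1/2}\|_\op\convP0$. Hence $\|X\hat\Sigma^{-1/2}-Z\|_\op=o_P(\sqrt n)$. Apply Proposition \ref{prop:main} to the model $y=Z(\Sigma^{1/2}\beta)+\epsilon$ with $X'=X\hat\Sigma^{-1/2}$, and conclude as above.
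\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Classical inequalities]\label{lem:classical}
Under Assumption \ref{as:1}, the following hold.
\begin{itemize}
\item[(a)] A linear combination of the variables $X_{ij},\epsilon_i$ with a deterministic coefficient vector $v$ has sub-Gaussian norm at most $C\|v\|$.
\item[(b)] $\PP(M>C(1+t))\le4e^{-nt^2}$ for $t>0$. In particular $\E M^6\le C$.
\item[(c)] (Hanson--Wright.) For a deterministic $n\times n$ matrix $H$ with $\|H\|_\op\le1$, and $t\in(0,1]$,
\[
\PP\big(|a_j^\top Ha_j-\Tr H/n|>t\big)\le2e^{-cnt^2}.
\]
\item[(d)] (Berry--Esseen.) For a deterministic $v\in\R^n$, a set $I\subset[n]$ on which the restriction $v_I$ is nonzero, and $\eta>0$,
\[
\sup_{x\in\R}\PP\big(|a_j^\top v-x|\le\eta\big)\le C\,\frac{\eta\sqrt n+\|v_I\|_\infty}{\|v_I\|}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a), (b) and (c) follow from Proposition 2.6.1, Theorem 4.4.5 (applied to $X$ and to $\epsilon$) and Theorem 6.2.1 of \citet{hdp}, respectively. For (d), condition on the entries of $a_j$ outside $I$. By the Berry--Esseen theorem for independent summands \citep[Section XVI.5]{feller}, the distribution function of $\sum_{i\in I}X_{ij}v_i/\|v_I\|$ differs from the standard normal one by at most $C\sum_{i\in I}|v_i|^3/\|v_I\|^3\le C\|v_I\|_\infty/\|v_I\|$. The event in question confines this sum to an interval of length $2\eta\sqrt n/\|v_I\|$, and the normal density is bounded.
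\end{proof}

\end{document}
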